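\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Sharp Thresholds for the Persistence of Invertibility\\ in EGARCH and VGARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A volatility model is invertible if the usual recursion, run at the true parameter, recovers the volatility. \citet{Sorokin2011} gave a criterion for first-order EGARCH and VGARCH in terms of the sign of a stability coefficient. We determine how much of it survives when further lags with small nonnegative weights $\rho_k$ are added. Take EGARCH(1,1) with size effect larger than the sign effect, or VGARCH(1,0), and let the standardized innovations have a bounded, continuous, positive density. The stability coefficient is then $E\log b$ for an explicit random variable $b$. Let $0<\nu\le1$. If $Eb^\nu<1$, the model stays invertible whenever $\sum\rho_k^\nu$ is small, however many lags are added. If $Eb^\nu>1$, there are weights with arbitrarily small $\sum\rho_k^\nu$ which make it properly non-invertible. Robustness to a small total weight is thus governed by $Eb$, and not by $E\log b$. We also prove that VGARCH(1,1) is invertible for all admissible parameters if the standardized innovations are symmetric and unimodal. In particular, non-invertible Gaussian VGARCH models do not exist at first order, although they exist at higher order for every nonzero value of the asymmetry parameter.
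\end{abstract}

\noindent\textit{Journal of Economic Literature Classification:} C22, C58.

\section{Introduction}

In the models descending from \citet{Engle1982} and \citet{Bollerslev1986}, volatility is never observed and has to be rebuilt from the returns. Write such a model as
\[
y_t=\sigma_t\eps_t,\qquad \sigma_t^2=H(y_{t-1},\ldots,y_{t-p},\sigma^2_{t-1},\ldots,\sigma^2_{t-p}),\qquad t\in\mathbb Z,
\]
with i.i.d.\ innovations $\{\eps_t\}$ and a known function $H$. One picks $s^2>0$, sets $\hat\sigma_t^2=s^2$ for $1-p\le t\le0$, and computes
\begin{equation}\label{eq:filter}
\hat\sigma_t^2=H(y_{t-1},\ldots,y_{t-p},\hat\sigma^2_{t-1},\ldots,\hat\sigma^2_{t-p}),\qquad t\ge1.
\end{equation}

\begin{definition}
A stationary model is \emph{invertible} if $\hat\sigma_t^2-\sigma_t^2\to0$ in probability for every $s^2$. It is \emph{exponentially invertible} if $\limsup_t t^{-1}\log|\hat\sigma_t^2-\sigma_t^2|<0$ a.s.\ for every $s^2$.
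\end{definition}

Forecasts, residuals and quasi-likelihoods all rest on this property. \citet{StraumannMikosch2006} obtained sufficient conditions from the contraction theorem of \citet{Bougerol1993}. These were developed by \citet{Wintenberger2013} and \citet{BlasquesEtAl2018}, and \citet{MartinetMcAleer2015} studied sufficient conditions for EGARCH($p,q$). Local invertibility of nonlinear ARMA models is discussed in \citet{ChanTong2010}.

The closest work is \citet{Sorokin2011}, on the first-order EGARCH model of \citet{Nelson1991} and the first-order VGARCH model of \citet{EngleNg1993}. There the models are invertible when a stability coefficient $\lambda^y$ is negative, and non-invertible when it is positive. For EGARCH, parameters with $\lambda^y>0$ are shown to exist for every admissible innovation law. For VGARCH they are found only under an extra assumption on the law.

We ask how far these results can be extended, in the order of the model and in the law of the innovations.

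The first answer is that $\lambda^y<0$ gives no protection against distant lags of small total weight. For EGARCH(1,1) and VGARCH(1,0) one has $\lambda^y=E\log b$ with an explicit $b$. Under Conditions \ref{cond:reg} and \ref{cond:model} below, invertibility withstands all additional nonnegative weights of small sum if $Eb<1$. If $Eb>1$, it is destroyed by weights of arbitrarily small sum. The same holds with $Eb^\nu$ and $\sum\rho_k^\nu$ for each $\nu\in(0,1]$, and Sorokin's criterion is the limit $\nu\to0$ of this scale of thresholds.

The second answer is that an extra assumption in the VGARCH example cannot be avoided. With symmetric unimodal innovations of finite variance, such as normal or standardized Student ones, every VGARCH(1,1) model is invertible. Non-invertibility returns at higher order, for every law satisfying Condition \ref{cond:reg}, exactly when the asymmetry parameter is allowed to be nonzero. To our knowledge these results are new.

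Several of the tools are borrowed. The fractional moment bound in Theorem \ref{thm:stable} follows an idea used by \citet{DoucEtAl2008} for ARCH($\infty$) equations. The construction in Theorem \ref{thm:unstable} sets the number of available paths against the probability of a large deviation, as in branching random walks \citep{Biggins1976}. A similar mechanism underlies the resonant delocalization of \citet{AizenmanWarzel2013}. Our paths carry signs and may cancel. We rule this out with a bound on polynomials in the spirit of \citet{Mahler1962}. The result on symmetric laws uses the inequality of \citet{Anderson1955}.

Section \ref{sec:prelim} defines the models, Section \ref{sec:main} states the results, and Section \ref{sec:proofs} proves them.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stationarity and Invertibility}

Throughout, $E\eps_0=0$ and $E\eps_0^2=1$. Both models have the form
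\begin{equation}\label{eq:model}
y_t=\sigma_t\eps_t,\qquad z_t=\alpha+\beta z_{t-1}+\phi(\eps_{t-1})+\sum_{k=2}^p\rho_k\,\phi(\eps_{t-k}),
\end{equation}
with $0\le\beta<1$ and $\rho_k\ge0$. We always take the stationary solution, which is a linear process in $\{\phi(\eps_t)\}$. The \emph{first-order model} is the one with $p=1$.

\begin{definition}
EGARCH is the model (\ref{eq:model}) with
\[
z_t=\log\sigma_t^2,\qquad \phi(x)=\gamma|x|+\delta x,\qquad \gamma>|\delta|.
\]
\end{definition}

\begin{definition}
VGARCH is the model (\ref{eq:model}) with
\[
z_t=\sigma_t^2,\qquad \phi(x)=\gamma(x-\delta)^2,\qquad \alpha>0,\quad\gamma>0.
\]
\end{definition}

The approximation (\ref{eq:filter}) obeys (\ref{eq:model}) with $z_t$ replaced by $\hat z_t$ and $\eps_t$ by the residual $\hat\eps_t=y_t/\hat\sigma_t$. The following notion is taken from \citet{Sorokin2011}.

\begin{definition}
The model is \emph{properly non-invertible} if, on an extended probability space, (\ref{eq:model}) and (\ref{eq:filter}) have a jointly stationary solution with $P(\hat\sigma_t^2=\sigma_t^2)=0$.
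\end{definition}

\subsection{The Stability Coefficient}

For the first-order models, Sorokin's coefficient is
\[
\lambda^y_E=E\log|\beta-\phi(\eps_0)/2|,\qquad
\lambda^y_V=E\log|\beta-\gamma\eps_0(\eps_0-\delta)/\sigma_0^2|.
\]
Define
\[
b(x)=|\beta-\phi(x)/2|\quad\text{(EGARCH)},\qquad
b(x)=\frac{\gamma|x(x-\delta)|}{\alpha+\gamma(x-\delta)^2}\quad\text{(VGARCH)},
\]
and write $b=b(\eps_0)$. Then $\lambda^y=E\log b$ for EGARCH, and also for VGARCH with $\beta=0$. In these cases $\lambda^y<0$ if and only if $Eb^\nu<1$ for some $\nu\in(0,1]$.

\section{Main Results}\label{sec:main}

We use two conditions. The first is slightly weaker than the regularity condition of \citet{Sorokin2011}.

\begin{condition}\label{cond:reg}
$\eps_0$ has a bounded, continuous, strictly positive density $g$.
\end{condition}

\begin{condition}\label{cond:model}
The model is EGARCH, or it is VGARCH with $\beta=0$.
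\end{condition}

\subsection{Invertibility criteria}

In the next two theorems $(\alpha,\beta,\gamma,\delta)$ and $g$ are fixed, while $p$ and the weights vary.

\begin{theorem}[Invertibility persists]\label{thm:stable}
Let Conditions \ref{cond:reg} and \ref{cond:model} hold, and let $Eb^\nu<1$ for some $\nu\in(0,1]$. There is $\eta_0>0$ such that (\ref{eq:model}) is exponentially invertible for every $p$ and all weights with $\sum_k\rho_k^\nu\le\eta_0$.
\end{theorem}

\begin{theorem}[Invertibility is destroyed]\label{thm:unstable}
Let Conditions \ref{cond:reg} and \ref{cond:model} hold, and let $Eb^\nu>1$ for some $\nu\in(0,1]$. For every $\eta>0$ there are $p$ and weights with $\sum_k\rho_k^\nu\le\eta$ such that (\ref{eq:model}) is properly non-invertible. Moreover, for every $s^2$ there is $\mu>0$ with
\begin{equation}\label{eq:noninv}
\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}P\bigl(|\hat\sigma_t^2-\sigma_t^2|>\mu\bigr)>0 .
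\end{equation}
\end{theorem}

Take $\nu=1$. In the region
\begin{equation}\label{eq:gap}
E\log b<0<\log Eb
\end{equation}
the first-order model is exponentially invertible, and yet it is a limit of non-invertible models as $\sum_k\rho_k\to0$. For EGARCH this region is nonempty for every $\beta$ and $g$. To see this, put $\delta=0$. Then $Eb$ is continuous in $\gamma$, with limits $\beta$ at $0$ and $\infty$ at $\infty$. At the largest $\gamma$ with $Eb=1$, Jensen's inequality gives $Eb^{1/2}<1$. Hence $Eb^{1/2}<1<Eb$ for slightly larger $\gamma$. For normal innovations and $\beta=\delta=0$, the region (\ref{eq:gap}) is
\[
2.51\approx\sqrt{2\pi}<\gamma<2\exp\{-E\log|\eps_0|\}\approx3.77 .
\]

The theorems also locate the critical rate of decay of the weights. Let $0<\nu<1$ and consider the weights bounded by $\eta k^{-1/\nu}$. If $Eb^\nu<1$, all of them give invertible models once $\eta$ is small, by Theorem \ref{thm:stable} with a slightly larger exponent. If $Eb^\nu>1$, some of them give non-invertible models for every $\eta$, as the choice (\ref{eq:weights}) below shows.

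\subsection{When Can VGARCH Be Non-invertible?}

\begin{theorem}[First order]\label{thm:sym}
Let $\eps_0$ have a symmetric density which is nonincreasing on $[0,\infty)$. Then every first-order VGARCH model is exponentially invertible. More precisely, for all $\alpha,\gamma>0$, $0\le\beta<1$, $\delta\in\mathbb R$ and $s^2>0$, almost surely
\[
\limsup_{t\to\infty}\frac1t\log|\hat\sigma_t^2-\sigma_t^2|\le E\log\Bigl(1-\frac{\alpha}{\sigma_0^2}\Bigr)\le-\frac{\alpha(1-\beta)}{\alpha+\gamma(1+\delta^2)} .
\]
The same bounds hold for $\lambda_V^y$.
\end{theorem}

So the hypothesis $\lambda_V^y>0$ of Theorems 3.2 and 3.4(i) in \citet{Sorokin2011} is never met for these laws. The example given there needs $E\log|\eps_0-\mu|<E\log|\eps_0|$ for some $\mu$. That inequality holds for a symmetric mixture of two normal laws with small variances, so symmetry alone would not be enough in Theorem \ref{thm:sym}.

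\begin{theorem}[Arbitrary order]\label{thm:order}
Consider VGARCH.

i) If $\delta=0$, the model is exponentially invertible for all $p$, all admissible parameters and every innovation law.

ii) Let Condition \ref{cond:reg} hold, and fix $\delta\ne0$ and $\gamma>0$. For all small $\alpha$ and every $\eta>0$ there are $p$ and weights with $\sum_k\rho_k\le\eta$ such that the model is properly non-invertible and satisfies (\ref{eq:noninv}), for $\beta=0$ and for all sufficiently small $\beta>0$.
\end{theorem}

We leave open the boundary case $Eb^\nu=1$, the exact threshold for VGARCH with $\beta>0$, and the smallest order of a non-invertible Gaussian VGARCH model.

\section{Proofs}\label{sec:proofs}

\subsection{The error recursion}\label{sec:error}

Let $\F_t=\sigma\{\eps_u,\,u\le t\}$, and let $\|\cdot\|$ be the maximum norm or the associated operator norm. Put
\[
d_t=\hat z_t-z_t,\qquad x_t=\phi(\hat\eps_t)-\phi(\eps_t),\qquad X_t=(d_t,x_{t-1},\ldots,x_{t-p+1}).
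\]
The vector $X_t$ is $\F_{t-1}$-measurable, and for $t\ge0$
\begin{equation}\label{eq:err}
d_{t+1}=\beta d_t+x_t+\sum_{k=2}^p\rho_kx_{t+1-k}.
\end{equation}
With $r_t=\sigma_t/\hat\sigma_t$ and $\delta_t=2\delta/(1+r_t)$, direct calculation gives
\begin{equation}\label{eq:x}
x_t=\phi(\eps_t)\bigl(e^{-d_t/2}-1\bigr)\quad\text{(EGARCH)},\qquad
x_t=-\gamma\eps_t(\eps_t-\delta_t)\frac{d_t}{\hat\sigma_t^2}\quad\text{(VGARCH)}.
\end{equation}
The following notation lets us treat the two models together:
\[
\begin{array}{l|ccc}
 & h_t & \xi_t & c_t\\ \hline
\text{EGARCH} & 1 & \phi(\eps_t)/2 & \xi_t\\
\text{VGARCH} & \sigma_t^2 & \eps_t-\delta & \gamma(\xi_t^2+\delta\xi_t)
\end{array}
\]
Under Condition \ref{cond:reg}, $\xi_t$ has a bounded density and a finite variance. In both models $h_t$ is bounded below by a positive constant. Put $w_t=d_t/h_t$. Then $\hat\eps_t$ equals $\eps_te^{-w_t/2}$ or $\eps_t(1+w_t)^{-1/2}$ respectively, so
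\begin{equation}\label{eq:taylor}
|x_t+c_tw_t|\le C(1+\eps_t^2)w_t^2\qquad\text{if }|w_t|\le1/2 .
\end{equation}
Under Condition \ref{cond:model} we also have
\begin{equation}\label{eq:b}
\beta d_t=\beta w_t,\qquad |\beta-c_t|/h_{t+1}\le b(\eps_t).
\end{equation}
Constants denoted $C$ depend only on $\alpha,\beta,\gamma,\delta,\nu$ and $g$. Constants denoted $C_*$ may also depend on $p$, the weights and $s^2$.

We will need the Markov chain
\[
Y_t=\bigl(z_t,\phi(\eps_{t-1}),\ldots,\phi(\eps_{t-p+1});\ \hat z_t,\phi(\hat\eps_{t-1}),\ldots,\phi(\hat\eps_{t-p+1})\bigr).
\]
It lives on the closed set where $z,\hat z\ge\min(\hat z_0,\alpha/(1-\beta))$ and the other coordinates are nonnegative. On this set $Y_{t+1}$ is a continuous function of $(Y_t,\eps_t)$. As $\hat\sigma_t$ is bounded away from zero, $\phi(\hat\eps_t)\le C_*(1+y_t^2)$. Consequently
\begin{equation}\label{eq:tight}
\|Y_t\|\le\bar Y_t:=C_*\Bigl(1+\sum_{j\ge1}\Bigl(\frac{1+\beta}2\Bigr)^j(\eps_{t-j}^2+y_{t-j}^2)\Bigr).
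\end{equation}
Since $E\log^+\sigma_0<\infty$, the sequence $\{\bar Y_t\}$ is finite, stationary and ergodic, and $\log^+\sigma_t=o(t)$ a.s.

\subsection{Proof of Theorem \ref{thm:stable}}

\textbf{Step 1.} We first show that a small error dies out with probability at least $1/2$. Fix $t_0\ge0$ and $\mu\le1/2$, and let $\tau=\inf\{t\ge t_0:|w_t|>\mu\}$. For $t_0\le t<\tau$, relations (\ref{eq:err}), (\ref{eq:taylor}) and (\ref{eq:b}) give
\begin{gather*}
|x_t|\le C(1+\eps_t^2)|w_t|,\\
|w_{t+1}|\le\bigl(b(\eps_t)+C\mu(1+\eps_t^2)\bigr)|w_t|+C\sum_{k=2}^p\rho_k|x_{t+1-k}| .
\end{gather*}
Put $u_t=E[|w_t|^\nu I\{\tau\ge t\}\mid\F_{t_0-1}]$ for $t\ge t_0$, and $u_t=\|X_{t_0}\|^\nu$ for $t<t_0$. The function $x^\nu$ is subadditive, and $\eps_t$ is independent of $w_t$ and $\{\tau>t\}$. Hence
\[
u_{t+1}\le(Eb^\nu+C\mu^\nu)u_t+C\sum_{k=2}^p\rho_k^\nu u_{t+1-k},\qquad t\ge t_0.
\]
Choose $\mu$ and $\eta_0$ so that $\theta:=Eb^\nu+C\mu^\nu+C\eta_0<1$. This choice does not involve $p$. By induction, $u_t\le C\theta^{(t-t_0)/p}\|X_{t_0}\|^\nu$. It follows that
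\[
P(\tau<\infty\mid\F_{t_0-1})\le\mu^{-\nu}\sum_{t\ge t_0}u_t\le C_*\|X_{t_0}\|^\nu .
\]
It also follows that $\sum_t\theta^{-t/(2p)}|w_t|^\nu<\infty$ a.s.\ on $\{\tau=\infty\}$. So, for the event $\mathcal A=\{\limsup_t t^{-1}\log|w_t|<0\}$, there is $\mu_1>0$ such that for all $t$
\[
P(\mathcal A\mid\F_{t-1})\ge1/2\quad\text{on }\{\|X_t\|\le\mu_1\}.
\]

\textbf{Step 2.} Choose $R$ with $P(\bar Y_0\le R)>0$. By (\ref{eq:x}), $\eps_t=0$ implies $x_t=0$. By (\ref{eq:err}), there is therefore an $l$ such that $\|Y_t\|\le R$ and $\eps_t=\cdots=\eps_{t+l-1}=0$ imply $\|X_{t+l}\|\le\mu_1/2$. By uniform continuity on compact sets, $\|X_{t+l}\|\le\mu_1$ still holds if these innovations lie in a small interval $[-\mu_2,\mu_2]$. Thus
\[
P(\mathcal A\mid\F_{t-1})\ge\tfrac12P(|\eps_0|\le\mu_2)^l>0\quad\text{on }\{\bar Y_t\le R\}.
\]
The events $\{\bar Y_t\le R\}$ occur infinitely often a.s., so L\'evy's zero--one law gives $P(\mathcal A)=1$. Finally, $\hat\sigma_t^2-\sigma_t^2$ equals $\sigma_t^2(e^{w_t}-1)$ or $\sigma_t^2w_t$, and $\log^+\sigma_t=o(t)$. $\Box$

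\subsection{Proof of Theorem \ref{thm:unstable}}

The long lags copy an error to many later dates. After one of these dates the first lag amplifies the copy by more than the copying has cost. Steps 1--3 make this precise for the linearized recursion, and Steps 4--5 return to the true one. In the VGARCH case $\delta\ne0$, since otherwise $b<1$. We may assume that $\eta\le1$ is as small as we wish.

\medskip
\textbf{Step 1. The weights and the linearized recursion.} Let $n,J$ be integers to be chosen. Put $M=J(n+4)$, $p=5M$, and
\begin{equation}\label{eq:weights}
\rho_k=\rho_*:=\Bigl(\frac{\eta}{2M+1}\Bigr)^{1/\nu}\quad\text{for }3M\le k\le5M,\qquad\rho_k=0\quad\text{otherwise}.
\end{equation}
Then $\sum\rho_k^\nu=\eta$, $\sum\rho_k\le\eta$ and $\rho_k\le(3\eta/k)^{1/\nu}$.

Replacing $x_t$ by $-c_td_t/h_t$ in (\ref{eq:err}) gives a linear recursion $V_{t+1}=A_tV_t$ in $\mathbb R^p$. The matrices $A_t$ are stationary, and $|\det A_t|=\rho_*|c_t|/h_t$. By Lemma \ref{lem:poly} and Cramer's rule, $\log\|A_t\|$ and $\log\|A_t^{-1}\|$ are square integrable.

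Let $V_0$ be any $\F_{-1}$-measurable unit vector, and let $v_t$ be the first coordinate of $V_t$ divided by $h_t$. Then
\begin{equation}\label{eq:lin}
h_{t+1}v_{t+1}=(\beta-c_t)v_t+f_{t+1},
\end{equation}
where $f_t$ is the contribution of the long lags. For $t\ge5M$,
\[
f_t=-\rho_*\sum_{u=t-5M}^{t-3M}c_uv_u .
\]
For VGARCH we also have
\[
h_{t+1}=\alpha+\gamma\xi_t^2+q_{t+1},\qquad q_t=\rho_*\sum_{u=t-5M}^{t-3M}\phi(\eps_u).
\]
If $0\le j<t<j+3M$, then $f_t$ and $q_t$ are $\F_{j-1}$-measurable. Iterating (\ref{eq:lin}) for such $j$ and $t$ gives
\begin{equation}\label{eq:site}
v_t=G_{j,t}v_{j+1}+R_{j,t},\qquad G_{j,t}=\prod_{u=j+1}^{t-1}\frac{\beta-c_u}{h_{u+1}},
\end{equation}
where neither $G_{j,t}$ nor $R_{j,t}$ depends on $\eps_j$.

\medskip
\textbf{Step 2. Growth from one block to the next.} For $i\ge2$, divide the block of dates $I_i=[4iM,4iM+M)$ into $J$ cells of the form
\[
\{a-1,\ a,\ \underbrace{a+1,\ldots,a+n}_{\text{core}},\ T,\ T+1\},\qquad T=a+n+1 .
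\]
In each block, select the first cell that maximizes the sum of $\log b(\eps_u)$ over its core. Let $S_i$ be this maximum, and let $a_i,T_i$ be the dates $a,T$ of the selected cell.

The selection depends only on the innovations in the cores. We may therefore fix its outcome, take a date $j$ outside the cores, condition on all innovations except $\eps_j$, and apply Lemma \ref{lem:poly} to $\xi_j$. We call this \emph{integrating over} $\xi_j$.

For VGARCH and $t\in I_i$ we have
\[
q_t\le Q_i:=\rho_*\sum_{u=(4i-5)M}^{(4i-2)M}\phi(\eps_u),\qquad EQ_i\le C\eta .
\]
Thus, in both models, $E\log h_{j+1}\le C$ for $j=a_i-1,\,a_i,\,T_i$. We now prove three inequalities for $i\ge3$. All the logarithms in them have integrable positive parts.

\smallskip
\emph{(a) Along the core.} Let $a=a_i$, $T=T_i$ and $G=G_{a,T}$. By (\ref{eq:lin}) and (\ref{eq:site}),
\[
h_{a+1}v_T=G\bigl((\beta-c_a)v_a+f_{a+1}\bigr)+R_{a,T}h_{a+1}.
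\]
This is a polynomial in $\xi_a$ of degree at most two. Since $h_{a+1}$ is an even function of $\xi_a$, the coefficient of $\xi_a$ is $-Gv_a$ for EGARCH and $-\gamma\delta Gv_a$ for VGARCH. For EGARCH, $\log|G|=S_i$. For VGARCH, $h_{u+1}\le(\alpha+\phi(\eps_u))(1+Q_i/\alpha)$ on the core, so $\log|G|\ge S_i-nQ_i/\alpha$. Integrating over $\xi_a$, we get
\begin{equation}\label{eq:A}
E\log|v_{T_i}|\ge E\log|v_{a_i}|+ES_i-Cn\eta-C .
\end{equation}

\emph{(b) Into the cell.} The quantity $h_av_a=(\beta-c_{a-1})v_{a-1}+f_a$ is a polynomial in $\xi_{a-1}$. For VGARCH its constant term is $f_a$. For EGARCH its coefficients are $\beta v_{a-1}+f_a$ and $-v_{a-1}$, and one of them has modulus at least $|f_a|/2$. Integrating over $\xi_{a-1}$ gives
\begin{equation}\label{eq:B}
E\log|v_{a_i}|\ge E\log|f_{a_i}|-C .
\end{equation}

\emph{(c) Between blocks.} Now let $a=a_i$ and $T=T_{i-1}$, so that $3M<a-T<5M$. The sum defining $f_a$ contains the dates $T$ and $T+1$, and it ends before $T+2M$. By (\ref{eq:site}),
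\[
-f_a/\rho_*=c_Tv_T+Uv_{T+1}+R,\qquad U=\sum_{u=T+1}^{a-3M}c_uG_{T,u},
\]
where $U$ and $R$ do not depend on $\eps_T$.

For VGARCH, multiplication by $h_{T+1}$ turns the right-hand side into a polynomial in $\xi_T$ of degree at most four. The coefficient of $\xi_T^4$ is $\gamma^2v_T$.

For EGARCH, the right-hand side is affine in $\xi_T$, with slope $(1-U)v_T$. Here $U=\xi_{T+1}+(\beta-\xi_{T+1})U'$, where $U'$ does not depend on $\eps_{T+1}$. Hence
\[
1-U=(1-\beta U')-(1-U')\xi_{T+1}.
\]
As $(1-\beta U')-\beta(1-U')=1-\beta$, one of these two coefficients has modulus at least $(1-\beta)/2$. Integrating over $\xi_{T+1}$ shows that $E\log|1-U|\ge-C$.

In both models, integrating over $\xi_T$ now gives
\begin{equation}\label{eq:C}
E\log|f_{a_i}|\ge E\log|v_{T_{i-1}}|+\log\rho_*-C .
\end{equation}

For large $n$, take $J$ from Lemma \ref{lem:max}, so that $ES_i\ge\nu^{-1}\log J+\omega n$. We have $\log\rho_*\ge-\nu^{-1}\log(3J(n+4)/\eta)$. Adding (\ref{eq:A})--(\ref{eq:C}), the terms with $\log J$ cancel, and
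\[
E\log|v_{T_i}|\ge E\log|v_{T_{i-1}}|+(\omega-C\eta)n-\nu^{-1}\log\frac{3(n+4)}{\eta}-C .
\]
Take $\eta$ with $C\eta\le\omega/2$, and then $n$ large. This fixes the weights, and it gives
\begin{equation}\label{eq:gain}
E\log|v_{T_i}|\ge E\log|v_{T_{i-1}}|+1,\qquad i\ge3 .
\end{equation}

\medskip
\textbf{Step 3. Growth over a fixed horizon.} We first bound $E\log|v_{T_2}|$ from below, uniformly in $V_0$. The coordinates of $V_p$ are $h_pv_p$ and $-c_tv_t$ for $1\le t<p$. Also $E\log\|V_p\|\ge-pE\log^+\|A_0^{-1}\|$. Hence
\[
E\log\max_{0\le t\le p}|v_t|\ge-C_* .
\]
The right-hand side of (\ref{eq:lin}) is a polynomial in $\xi_t$ with leading coefficient $-v_t$ or $-\gamma v_t$. By Lemma \ref{lem:poly}, $E\log^+|v_t/v_{t+1}|\le C$, where the ratio is read as $0$ if $v_t=0$. Since $p\le T_2<9M$,
\[
E\log|v_{T_2}|\ge E\log\max_{0\le t\le p}|v_t|-\sum_{t=0}^{9M-1}E\log^+|v_t/v_{t+1}|\ge-C_* .
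\]
Next, for $m=4iM+M$,
\[
|v_{T_i}|\le C\|V_{T_i}\|\le C\|V_m\|\prod_{t\in I_i}\max(1,\|A_t^{-1}\|).
\]
Together with (\ref{eq:gain}), these bounds give $E\log\|V_m\|\ge i-C_*$. Fix $i$ so that this is at least $2$, and put $\Pi_t=A_{t+m-1}\cdots A_t$. By stationarity,
\begin{equation}\label{eq:horizon}
E\log\|\Pi_tV\|\ge2\quad\text{for every $t$ and every $\F_{t-1}$-measurable unit vector }V.
\end{equation}
From now on $m$ is fixed, and $C_*$ may depend on it.

\medskip
\textbf{Step 4. The nonlinear recursion.} Put $W_t=\log\min(\|X_t\|,1)\le0$. We first show that $W_t$ cannot fall quickly. By (\ref{eq:x}), $|x_t|\ge\kappa_t\min(|d_t|,1)$, where
\[
\kappa_t=\phi(\eps_t)/3\quad\text{(EGARCH)},\qquad
\kappa_t=\frac{\gamma|\eps_t(\eps_t-\delta_t)|}{1+\sigma_t^2}\quad\text{(VGARCH)}.
\]
Suppose that $\|X_{t+1}\|<\kappa_t$. Then $|d_t|\le\|X_{t+1}\|/\kappa_t$, and solving (\ref{eq:err}) for $x_{t+1-p}$ gives $\|X_t\|\le C_*(1+1/\kappa_t)\|X_{t+1}\|$, with $C_*\ge1$. In the opposite case, $1\le\|X_{t+1}\|/\kappa_t$. In either case,
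\begin{equation}\label{eq:fall}
W_{t+1}\ge W_t-N_t,\qquad N_t=\log\bigl(C_*(1+1/\kappa_t)\bigr).
\end{equation}
Since $\delta_t$ is $\F_{t-1}$-measurable, Lemma \ref{lem:poly} gives $\sup_tEN_t^2<\infty$. Given $\F_{-2}$, the error $d_0$ is a polynomial in $\xi_{-1}$ with leading coefficient $-2$ or $-\gamma$. The same lemma then shows that $W_0$ is integrable, and hence so is every $W_t$.

Write $X_{t+m}=\Phi_t(X_t)$. The random map $\Phi_t$ is smooth near the origin, and its law does not depend on $t$. It fixes the origin, and its derivative there is the invertible matrix $\Pi_t$. For $\mu\le1$, let $B_t$ be the event that $\Phi_t$ is defined on $\{\|X\|\le\mu\}$ and satisfies
\[
\tfrac12\|\Pi_tX\|\le\|\Phi_t(X)\|\le1
\]
on this ball. The probability of $B_t$ does not depend on $t$, and it tends to $1$ as $\mu\to0$.

Put $\Gamma_t=B_t^c\cup\{\|X_t\|>\mu\}$ and $\Lambda_t=\log(\|\Pi_tX_t\|/\|X_t\|)$. The variables $\Lambda_t$ are bounded in $L^2$, and $E\Lambda_t\ge1$ by (\ref{eq:horizon}). Outside $\Gamma_t$ we have $W_{t+m}-W_t\ge\Lambda_t-\log2$. On $\Gamma_t$ we use (\ref{eq:fall}). By the Cauchy--Schwarz inequality,
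\[
E(W_{t+m}-W_t)\ge1-\log2-C_*P(\Gamma_t)^{1/2},
\]
where $C_*$ does not depend on $\mu$. The sum of the left-hand sides over $0\le t<N$ is at most $-\sum_{t<m}EW_t<\infty$. So $\liminf_N N^{-1}\sum_{t<N}P(\Gamma_t)$ is bounded below by a positive number that does not depend on $\mu$. Taking $\mu$ small, we conclude that
\begin{equation}\label{eq:away}
\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}P(\|X_t\|>\mu)>0 .
\end{equation}

Both $d_t$ and $x_t$ are continuous functions of $(\hat\sigma_t^2,\sigma_t^2,\eps_t)$ which vanish when $\hat\sigma_t=\sigma_t$, and the pair $(\sigma_t,\eps_t)$ is stationary. For any $\zeta>0$ there is therefore a $\mu'>0$ such that, for all $t$,
\[
P(\|X_t\|>\mu)\le\zeta+\sum_{j=0}^{p-1}P\bigl(|\hat\sigma_{t-j}^2-\sigma_{t-j}^2|>\mu'\bigr).
\]
With (\ref{eq:away}) and a small $\zeta$, this proves (\ref{eq:noninv}).

\medskip
\textbf{Step 5. The stationary solution.} The chain $\{Y_t\}$ is Feller, and it is tight by (\ref{eq:tight}). Hence the averages of the laws of $Y_0,\ldots,Y_{N-1}$ converge weakly, along a subsequence, to an invariant probability $\pi$. By (\ref{eq:away}), $\pi(\|X\|\ge\mu)>0$. This forces $\pi(d\ne0)>0$. Indeed, otherwise the stationary chain would have $d_t=x_t=0$ for all $t\ge0$, and so $X_p=0$.

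If $d_t\ne0$, then by (\ref{eq:err}) and (\ref{eq:x}) $d_{t+1}$ is a nonconstant polynomial in $\xi_t$, so $d_{t+1}\ne0$ a.s. The set $\{d\ne0\}$ is thus absorbing, and $\pi(\,\cdot\mid d\ne0)$ is invariant as well. The first half of $Y_t$ is a linear recursion with a unique invariant law, namely that of the stationary model. The stationary chain with marginal law $\pi(\,\cdot\mid d\ne0)$ is therefore the required solution. $\Box$

\subsection{Proof of Theorem \ref{thm:sym}}

Let $\eps$ have a symmetric unimodal density. Then $P(|\eps-\mu|\le u)$ is nonincreasing in $|\mu|$ for each $u$, which is Anderson's inequality on the line. Hence, for $A\ge0$,
\begin{equation}\label{eq:anderson}
E\log\bigl(A+\gamma(\eps-\mu)^2\bigr)\le E\log\bigl(A+\gamma(\eps-\delta)^2\bigr)\qquad\text{if }|\mu|\le|\delta| .
\end{equation}

We measure the error by
\[
D_t=\frac{|\hat\sigma_t^2-\sigma_t^2|}{\sigma_t\hat\sigma_t}=|r_t-r_t^{-1}| .
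\]
By (\ref{eq:err}) with $p=1$ and (\ref{eq:x}),
\[
D_{t+1}\sigma_{t+1}\hat\sigma_{t+1}=D_t\,\bigl|\beta\sigma_t\hat\sigma_t-\gamma\hat\eps_t(\eps_t-\delta_t)\bigr| .
\]
Put $(\delta_t',\delta_t'')=(\delta_t,0)$ if $r_t\ge1$, and $(\delta_t',\delta_t'')=(0,r_t\delta_t)$ if $r_t<1$. Both numbers are $\F_{t-1}$-measurable and lie between $0$ and $\delta$. Since $\hat\eps_t=r_t\eps_t$, in both cases
\[
\hat\eps_t(\eps_t-\delta_t)=(\eps_t-\delta_t')(\hat\eps_t-\delta_t'').
\]
The Cauchy--Schwarz inequality in $\mathbb R^2$ gives
\begin{equation}\label{eq:cs}
D_{t+1}^2\le D_t^2\cdot\frac{\beta\sigma_t^2+\gamma(\eps_t-\delta_t')^2}{\sigma_{t+1}^2}\cdot\frac{\beta\hat\sigma_t^2+\gamma(\hat\eps_t-\delta_t'')^2}{\hat\sigma_{t+1}^2}.
\end{equation}
Fix $\alpha'\in(0,\alpha)$ and define
\[
\zeta_t=\log\frac{\alpha'+\beta\sigma_t^2+\gamma(\eps_t-\delta_t')^2}{\alpha'+\beta\sigma_t^2+\gamma(\eps_t-\delta)^2},\qquad
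\hat\zeta_t=\log\frac{\alpha'+\beta\hat\sigma_t^2+\gamma(\hat\eps_t-\delta_t'')^2}{\alpha'+\beta\hat\sigma_t^2+\gamma(\hat\eps_t-\delta)^2}.
\]
The denominators are $\sigma_{t+1}^2-\alpha+\alpha'$ and $\hat\sigma_{t+1}^2-\alpha+\alpha'$, so (\ref{eq:cs}) implies
\begin{equation}\label{eq:D}
D_{t+1}^2\le D_t^2\,e^{\zeta_t+\hat\zeta_t}\Bigl(1-\frac{\alpha-\alpha'}{\sigma_{t+1}^2}\Bigr)\Bigl(1-\frac{\alpha-\alpha'}{\hat\sigma_{t+1}^2}\Bigr).
\end{equation}

The function $\log(A+\gamma x^2)$ has Lipschitz constant $\sqrt{\gamma/A}$. Hence $|\zeta_t|$ and $|\hat\zeta_t|$ are at most $|\delta|\sqrt{\gamma/\alpha'}$. Given $\F_{t-1}$, both $\eps_t$ and $\hat\eps_t$ are symmetric and unimodal. By (\ref{eq:anderson}), $\zeta_t$ and $\hat\zeta_t$ have nonpositive conditional means. The strong law for bounded martingale differences gives
\[
\limsup_{N\to\infty}\frac1N\sum_{t<N}(\zeta_t+\hat\zeta_t)\le0\quad\text{a.s.}
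\]

Bound the last factor in (\ref{eq:D}) by $1$ and apply the ergodic theorem to the preceding one. This shows that $D_t\to0$ a.s., that is, $r_t\to1$. The last two factors in (\ref{eq:D}) then have the same logarithmic average, so
\[
\limsup_{t\to\infty}t^{-1}\log D_t\le E\log\bigl(1-(\alpha-\alpha')/\sigma_0^2\bigr).
\]
Letting $\alpha'\downarrow0$ and using $\log^+\sigma_t=o(t)$ gives the first bound. The second follows from $\log(1-u)\le-u$, Jensen's inequality, and $E\sigma_0^2=(\alpha+\gamma(1+\delta^2))/(1-\beta)$.

Finally,
\[
|\beta\sigma_0^2-\gamma\eps_0(\eps_0-\delta)|^2\le(\beta\sigma_0^2+\gamma\eps_0^2)(\sigma_1^2-\alpha).
\]
By (\ref{eq:anderson}) with $\mu=0$, this gives $\lambda_V^y\le E\log(\sigma_1^2-\alpha)-E\log\sigma_0^2$. By stationarity, the right-hand side is $E\log(1-\alpha/\sigma_0^2)$. $\Box$

\subsection{Proof of Theorem \ref{thm:order}}

i) This is a contraction argument of the kind familiar for Riccati recursions \citep{Bougerol1993}. For $\delta=0$ we have $\phi(\hat\eps_t)=r_t^2\phi(\eps_t)$. Put
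\[
K_t=\max_{t-p<u\le t}\max(r_u^2,r_u^{-2}),\qquad\theta_u=\alpha/\sigma_u^2 .
\]
Comparing the recursions for $\hat\sigma^2_{t+1}$ and $\sigma^2_{t+1}$ term by term, we find
\[
\theta_{t+1}+(1-\theta_{t+1})K_t^{-1}\le r_{t+1}^{-2}\le\theta_{t+1}+(1-\theta_{t+1})K_t .
\]
By convexity of $1/x$, the upper bound holds for $r_{t+1}^2$ too. So $K_t$ is nonincreasing, and
\[
K_{t+p}-1\le(K_t-1)\max_{t<u\le t+p}(1-\theta_u).
\]
By the ergodic theorem, $K_t\to1$ exponentially fast a.s. Since $\log^+\sigma_t=o(t)$, the claim follows.

ii) As $\alpha\downarrow0$, $Eb$ increases to $E|\eps_0/(\eps_0-\delta)|$. This is infinite, because $\delta\ne0$ and $g$ is continuous and positive at $\delta$. So $Eb>1$ for all small $\alpha$, and Theorem \ref{thm:unstable} with $\nu=1$ gives the claim for $\beta=0$.

Now keep these weights and the horizon $m$, and write $\Pi_0(\beta)$ for the product of linearized matrices in the model with parameter $\beta$. As $\beta\downarrow0$, $\Pi_0(\beta)\to\Pi_0(0)$ a.s., and $\log\|\Pi_0(\beta)^{\pm1}\|$ stays bounded in $L^2$. Therefore
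\[
E\sup_{\|V\|=1}\bigl|\log\|\Pi_0(\beta)V\|-\log\|\Pi_0(0)V\|\bigr|\to0 .
\]
For small $\beta$, (\ref{eq:horizon}) thus holds with $1$ in place of $2$. Steps 4 and 5 need only this bound, and they do not use $\beta=0$. $\Box$

\subsection{Auxiliary results}

\begin{lemma}\label{lem:poly}
Let $\xi$ have a bounded density and a finite variance. For a nonzero real polynomial $\mathcal P$ of degree at most four, let $[\mathcal P]$ be the largest modulus of its coefficients. There is a constant $C$, depending only on the law of $\xi$, such that
\[
E\Bigl(\log^+\frac{[\mathcal P]}{|\mathcal P(\xi)|}\Bigr)^2\le C^2 .
\]
In particular, $E\log|\mathcal P(\xi)|\ge\log[\mathcal P]-C$.
\end{lemma}

\textbf{Proof.} Write $\mathcal P(x)=A\prod_j(x-\zeta_j)$ with complex $\zeta_j$. Then $[\mathcal P]\le|A|\prod_j(1+|\zeta_j|)$. For each root,
\[
\frac{1+|\zeta_j|}{|\xi-\zeta_j|}\le1+\frac{1+|\xi|}{|\xi-\operatorname{Re}\zeta_j|}.
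\]
The logarithm of the right-hand side is at most
\[
\log2+\log(1+|\xi|)+\log^+\bigl(1/|\xi-\operatorname{Re}\zeta_j|\bigr).
\]
This is bounded in $L^2$ uniformly in $\zeta_j$, because the density is bounded. $\Box$

\begin{lemma}\label{lem:max}
Let Condition \ref{cond:reg} hold and $Eb^\nu>1$. Let $\Sigma_1,\Sigma_2,\ldots$ be independent copies of $\Sigma=\sum_{u=1}^n\log b(\eps_u)$. There is $\omega>0$ such that, for every large $n$, some integer $J$ satisfies
\[
E\max_{j\le J}\Sigma_j\ge\nu^{-1}\log J+\omega n .
\]
\end{lemma}

\textbf{Proof.} We use the change of measure from Cram\'er's theorem. Choose $K$ such that
\[
\chi:=E\bigl[b^\nu I\{|\log b|\le K\}\bigr]>1,
\]
and put $\omega=(\log\chi)/(4\nu)$. Tilt the law of each $\eps_u$ by the density $\chi^{-1}b^\nu I\{|\log b|\le K\}$, and let $\ell$ be the mean of $\log b$ under the tilted law. By the weak law of large numbers under the tilted law, for large $n$,
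\begin{align*}
P\bigl(\Sigma\ge n(\ell-\omega)\bigr)&\ge\chi^n\tilde E\bigl[e^{-\nu\Sigma}I\{|\Sigma-n\ell|\le n\omega\}\bigr]\\
&\ge\tfrac12\chi^ne^{-\nu n(\ell+\omega)}=\tfrac12e^{-\nu n(\ell-3\omega)}=:\pi_n .
\end{align*}
Take $J=\lceil n/\pi_n\rceil$. Then $\nu^{-1}\log J\le n(\ell-3\omega)+O(\log n)$. The maximum is at least $n(\ell-\omega)$ outside an event of probability at most $e^{-n}$. On that event it is at least $\Sigma_1$, and $E\Sigma_1^2=O(n^2)$ by Lemma \ref{lem:poly}. The Cauchy--Schwarz inequality gives $E\max_{j\le J}\Sigma_j\ge n(\ell-\omega)-o(1)$. This exceeds $\nu^{-1}\log J$ by at least $2\omega n-O(\log n)$. $\Box$

\end{document}
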